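\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\OU}{\mathcal{O}^{\mathcal{U}}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\IC}{\mathit{IC}}
\newcommand{\ICc}{\mathcal{IC}}
\newcommand{\HD}{\mathit{HD}}
\newcommand{\HT}{\mathsf{HT}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\KK}{\mathsf{KK}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\MS}{\mathsf{MS}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\FLP}{\mathsf{FLP}}
\newcommand{\DMT}{\mathsf{DMT}}
\newcommand{\SEQ}{\mathcal{SEQ}}
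\newcommand{\ps}{\preceq^{S}}
\newcommand{\ph}{\preceq^{H}}

\title{Relative ultimate operators for non-deterministic approximation:
precision, semi-equilibrium semantics and aggregates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In approximation fixpoint theory, the semantics of a non-monotonic formalism is derived from an approximation of an operator on a lattice. Heyninck and Bogaerts proved that every non-deterministic operator has a most precise approximation on consistent pairs. Passing to this ultimate operator can, however, change the semantics. We strengthen their results in three ways.
(1)~We determine which sets of here-and-there pairs arise from approximations of a given operator, and construct a most precise approximation for each such set. The ultimate operator corresponds to the least set.
(2)~We extend the semi-equilibrium semantics from finite lattices with unique differences to all bounded lattices, and show that all approximations over a bounded lattice have a semi-equilibrium model if and only if the lattice is well-founded.
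(3)~For finite disjunctive programs with polynomial-time aggregates, we obtain an approximation whose total stable fixpoints are the FLP answer sets. For this operator and for the ultimate one, existence of a total stable fixpoint is $\Sigma^p_2$-complete, cautious reasoning with semi-equilibrium models is $\Pi^p_3$-complete, and cautious reasoning with the Kripke-Kleene state is EXPTIME-complete.
\end{abstract}

\section{Introduction}

Logic programs, default theories and autoepistemic theories look quite different, but their semantics rest on the same few constructions. \emph{Approximation fixpoint theory} (AFT) isolates these constructions \citep{DMT00}. A knowledge base is represented by an operator on a lattice, the operator is approximated by one that acts on intervals, and the semantics are fixpoints of the approximation. An operator usually has many approximations. \citet{DMT04} showed that one of them, the \emph{ultimate} approximation, is at least as precise as all others.

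To accommodate disjunction, \citet{HAB24} developed AFT for operators that return a set of alternatives. \citet{HB23} then proved that an ultimate operator $\OU$ exists in this setting too (their Proposition~1). They also gave an algebraic version of the semi-equilibrium semantics of \citet{AEFLM16}, based on here-and-there pairs (HT-pairs), and established its main properties over finite lattices with unique differences (their Proposition~6). They left the computational complexity of the resulting semantics open.

Precision has side effects. The stratified program $\{p\leftarrow p;\ q\leftarrow\neg p\}$ has the single answer set $\{q\}$, but under $\OU$ the self-supporting model $\{p\}$ is stable as well. This raises two questions that the existence of $\OU$ does not answer. Which semantics can be obtained by approximating a given operator? And how precise can an approximation be once its semantics is fixed?

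Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:ult}, answers both questions for semantics given by HT-pairs. Three closure conditions characterise the obtainable sets of HT-pairs, and \emph{each} such set has its own most precise approximation. Proposition~1 of \citet{HB23} is the case of the least such set. We deduce which sets of total stable fixpoints are obtainable, under a mild condition that always holds on finite lattices. In Section~\ref{sec:seq} we strengthen their Proposition~6: differences are not needed, and finiteness can be weakened to well-foundedness of a bounded lattice, but no further. In Section~\ref{sec:agg} we apply the theory to finite disjunctive programs with polynomial-time aggregates. We capture the answer sets of \citet{FLP04}, which deterministic approximations of the immediate consequence operator cannot do, and we determine the complexity of the total stable, semi-equilibrium and Kripke-Kleene state semantics of the resulting operator and of $\OU$. Proofs are in Appendix~\ref{app}.

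\section{Background and Preliminaries}

We fix notation for disjunctive programs (Section~\ref{sec:lp}) and for non-deterministic AFT (Section~\ref{sec:aft}), largely following \citet{HB23}.

\subsection{Disjunctive Logic Programming}\label{sec:lp}

A \emph{program} $\Pc$ is a finite set of rules $\bigvee\Delta\leftarrow\phi$. The head $\Delta$ is a non-empty set of atoms, and the body $\phi$ is a conjunction of literals and possibly negated aggregate atoms, such as $\#\mathtt{Sum}[1:p;\,-1:q]\geq 0$. An interpretation is a subset of the set $\Ac_\Pc$ of atoms of $\Pc$. All we assume about aggregates is that the truth of a body in an interpretation can be decided in polynomial time. A program is \emph{normal} if it is aggregate-free and all heads are singletons.

Let $\HD_\Pc(z)$ be the set of heads of the rules whose body is true in $z$. The interpretation $z$ is a \emph{model} if it meets every member of $\HD_\Pc(z)$. For a set $\mathcal D$ of heads, let $\hit(\mathcal D)$ consist of the subsets of $\bigcup\mathcal D$ that meet every member of $\mathcal D$. The \emph{immediate consequence operator} is $\IC_\Pc(z)=\hit(\HD_\Pc(z))$. If $\Pc$ is normal, $\IC_\Pc(z)$ has a single element $T_\Pc(z)$.

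For aggregate-free $\Pc$, the set $\HT(\Pc)$ of \emph{HT-models} consists of the pairs $(x,y)$ such that $x\subseteq y$, $y$ is a model, and $x$ meets the head of every rule whose positive body atoms lie in $x$ and whose negated atoms lie outside $y$. The answer sets are the $y$ for which $(y,y)$ is componentwise minimal in $\HT(\Pc)$.

\subsection{Non-Deterministic Approximation Fixpoint Theory}\label{sec:aft}

Let $\langle\Lc,\leq\rangle$ be a lattice. It is \emph{bounded} if it has a least element $\bot$ and a greatest element $\top$, and \emph{well-founded} if it has no infinite strictly descending sequence. A pair $(x,y)$ is \emph{consistent} if $x\leq y$ and \emph{total} if $x=y$. We write $(x,y)\leq_t(x',y')$ if $x\leq x'$ and $y\leq y'$. For $X,Y\subseteq\Lc$, the Smyth preorder $X\ps Y$ holds if every element of $Y$ is above an element of $X$. The Hoare preorder $X\ph Y$ holds if every element of $X$ is below an element of $Y$. In these relations we write $x$ for $\{x\}$. For instance,
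\begin{equation}\label{eq:hit}
\hit(\mathcal D)\ps x\quad\text{iff}\quad x\text{ meets every member of }\mathcal D .
\end{equation}

A \emph{non-deterministic operator} $O$ assigns a non-empty subset of $\Lc$ to each element of $\Lc$. We put
\[
O[x,y]=\bigcup_{x\leq z\leq y}O(z),\qquad \Mod(O)=\{y\mid O(y)\ps y\}.
\]
By \eqref{eq:hit}, $\Mod(\IC_\Pc)$ is the set of models of $\Pc$.

A \emph{non-deterministic approximating operator (ndao)} $\Oc$ for $O$ assigns to each consistent pair non-empty sets $\Oc_l(x,y)$ and $\Oc_u(x,y)$ of lower and upper bounds. It must be \emph{exact}: $\Oc_l(x,x)=\Oc_u(x,x)=O(x)$. It must also be \emph{monotonic}: if $x\leq x'\leq y'\leq y$, then $\Oc_l(x,y)\ps\Oc_l(x',y')$ and $\Oc_u(x',y')\ph\Oc_u(x,y)$. As in \citet{HB23}, ndaos are applied to consistent pairs only. An ndao is \emph{deterministic} if all its values are singletons.

We say that $\Oc'$ is \emph{at least as precise as} $\Oc$, written $\Oc\preceq\Oc'$, if $\Oc_l(x,y)\ps\Oc'_l(x,y)$ and $\Oc'_u(x,y)\ph\Oc_u(x,y)$ for all $x\leq y$. The \emph{ultimate} ndao is given by $\OU_l(x,y)=\OU_u(x,y)=O[x,y]$. For $O=\IC_\Pc$ it is denoted $\ICc^{\mathcal U}_\Pc$. A second ndao for $\IC_\Pc$ studied by \citet{HB23} is $\ICc^{\DMT}_\Pc$, with lower bounds $\hit(\bigcap_{x\subseteq z\subseteq y}\HD_\Pc(z))$ and upper bounds $\hit(\bigcup_{x\subseteq z\subseteq y}\HD_\Pc(z))$.

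We use three objects associated with an ndao $\Oc$ for $O$.
\begin{itemize}
\item The set of \emph{HT-pairs} is $\HT(\Oc)=\{(x,y)\mid x\leq y,\ y\in\Mod(O),\ \Oc_l(x,y)\ps x\}$.
\item The set $\St(\Oc)$ of \emph{total stable fixpoints} consists of the $y$ such that $y\in O(y)$ and no $x<y$ satisfies $x\in\Oc_l(x,y)$.\footnote{The general definition also asks that $y$ be a minimal fixpoint of $\Oc_u(y,\cdot)$. On consistent pairs this follows from $y\in O(y)$. This is why we never need the upwards coherence assumed by \citet{HB23}.}
\item The \emph{Kripke-Kleene state} $\KK(\Oc)$ is the greatest fixpoint of the following $\subseteq$-monotonic map $\Gamma_\Oc$ on subsets of $\Lc$. An element $z$ is in $\Gamma_\Oc(C)$ if there are $x\leq y$ and $x'\leq y'$, all in $C$, with $\Oc_l(x,y)\ps z$ and $z\ph\Oc_u(x',y')$.\footnote{\citet{HAB24} represent a state by an upward closed set $X$ and a downward closed set $Y$. We work with the set $X\cap Y$ that the state describes. Both components of a consistent pair from $X\times Y$ lie in this set.}
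\end{itemize}
The set $\KK(\Oc)$ is convex, being the intersection of an upward closed and a downward closed set. It includes every $C$ with $C\subseteq\Gamma_\Oc(C)$, and hence includes $\St(\Oc)$. By transitivity of $\ps$ and $\ph$, ndaos for the same operator satisfy
\begin{equation}\label{eq:prec}
\Oc\preceq\Oc'\quad\text{implies}\quad \HT(\Oc')\subseteq\HT(\Oc)\ \text{ and }\ \KK(\Oc')\subseteq\KK(\Oc).
\end{equation}

\section{Relative Ultimate Operators}\label{sec:ult}

By \eqref{eq:prec}, a gain in precision can sharpen the Kripke-Kleene state, but it can also remove HT-pairs. In this section we find the most precise ndao that has a prescribed set of HT-pairs. We begin with an example of what is at stake.

\begin{example}\label{ex:run}
Let $\Pc=\{p\leftarrow p;\ q\leftarrow\neg p;\ r\leftarrow p\wedge q\}$, whose only answer set is $\{q\}$. The values of $T_\Pc$ are $\{q\}$, $\{p\}$ and $\{p,r\}$. Every deterministic ndao for $\IC_\Pc$ therefore maps $(\emptyset,\{p,q,r\})$ to itself, and its Kripke-Kleene state is the whole lattice. The state of $\ICc^{\mathcal U}_\Pc$ is $\{\{p\},\{q\}\}$, which shows that $r$ is false. But $\ICc^{\mathcal U}_\Pc$ loses the HT-model $(\emptyset,\{p\})$, and $\{p\}$ becomes stable.
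\end{example}

We first single out the sets of pairs that may be prescribed.

\begin{definition}
A set $H\subseteq\Lc^2$ is \emph{admissible} for a non-deterministic operator $O$ if:
\begin{enumerate}
\item[(A1)] $(x,y)\in H$ implies $x\leq y$ and $y\in\Mod(O)$;
\item[(A2)] $(x,y)\in H$, $y\leq y'$ and $y'\in\Mod(O)$ imply $(x,y')\in H$;
\item[(A3)] $x\leq y$ and $O(y)\ps x$ imply $(x,y)\in H$.
\end{enumerate}
\end{definition}

Conditions (A1) and (A2) are algebraic counterparts of the known closure properties of the HT-models of disjunctive programs \citep{ETW05}. Condition (A3) ties $H$ to the values of $O$.

If $(a,b)$ is to be an HT-pair, monotonicity forces a lower bound below $a$ on every interval that contains $a$ and $b$. We add to $\OU$ just these forced bounds.

\begin{definition}
Let $H$ be admissible for $O$. The \emph{ultimate operator relative to $H$} is given by
\begin{align*}
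\Oc^H_l(x,y)&=O[x,y]\cup\{a\mid x\leq a<b\leq y\text{ for some }b\text{ with }(a,b)\in H\},\\
\Oc^H_u(x,y)&=O[x,y].
\end{align*}
For $O=\IC_\Pc$ we denote it by $\ICc^H_\Pc$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $O$ be a non-deterministic operator on any lattice.
\begin{enumerate}
\item A set $H$ equals $\HT(\Oc)$ for some ndao $\Oc$ for $O$ iff it is admissible. In that case $\Oc^H$ is an ndao for $O$ and $\HT(\Oc^H)=H$.
\item For every admissible $H$ and every ndao $\Oc$ for $O$,
\[
\Oc\preceq\Oc^H\quad\text{iff}\quad H\subseteq\HT(\Oc).
\]
In particular, $\Oc^H$ is most precise among the ndaos for $O$ whose set of HT-pairs is $H$.
\item The least admissible set is $H_0=\HT(\OU)$, and $\OU\preceq\Oc^{H_0}\preceq\OU$.
\end{enumerate}
\end{theorem}

Taking $H=H_0$ gives $\Oc\preceq\OU$ for every ndao $\Oc$ for $O$, which is the optimality statement of \citet[Proposition~1]{HB23}.

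To pass from HT-pairs to stable fixpoints on infinite lattices, pre-fixpoints must lie above fixpoints. Call $\Oc$ \emph{settled} if, whenever $x\leq y$ and $\Oc_l(x,y)\ps x$, there is an $x'\leq x$ with $x'\in\Oc_l(x',y)$. The second item below is a version of \citet[Proposition~5]{HB23}.

\begin{proposition}\label{prop:settled}
(1) The operators $\OU$ and $\Oc^H$ are settled, and so is every ndao over a well-founded lattice.
(2) If $\Oc$ is settled, then $y\in\St(\Oc)$ iff $(y,y)\in\min_{\leq_t}\HT(\Oc)$.
\end{proposition}

Together with \eqref{eq:prec} and Theorem~\ref{thm:main}, this shows that an ndao can be sharpened optimally without the side effect seen in Example~\ref{ex:run}.

\begin{corollary}
Let $\Oc$ be a settled ndao for $O$ and let $H=\HT(\Oc)$. Then $\St(\Oc^H)=\St(\Oc)$, and $\KK(\Oc^H)\subseteq\KK(\Oc')$ for every ndao $\Oc'$ for $O$ with $\HT(\Oc')=H$.
\end{corollary}

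\begin{example}[Example~\ref{ex:run} continued]
The set $H=\HT(\Pc)$ is admissible, as it is for every aggregate-free program by \eqref{eq:hit}. The only total stable fixpoint of $\ICc^H_\Pc$ is the answer set $\{q\}$. No upper bound contains both $p$ and $q$, so two applications of $\Gamma$ to the whole lattice exclude $r$. We obtain $\KK(\ICc^H_\Pc)=\{\emptyset,\{p\},\{q\}\}$, where $\emptyset$ survives because $(\emptyset,\{p\})\in H$. Thus the state still shows that $r$ is false, and $\{p\}$ is no longer stable.
\end{example}

Theorem~\ref{thm:main} also tells us which sets of total stable fixpoints are possible. Let $\MS(O)$ be the set of all $y$ that are minimal elements of both $\Mod(O)$ and $O(y)$. For a normal program these are the minimal models that are supported.

\begin{theorem}\label{thm:stable}
Let $O$ be a non-deterministic operator on a bounded lattice.
\begin{enumerate}
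\item $\St(\Oc)\subseteq\St(\OU)=\MS(O)$ for every settled ndao $\Oc$ for $O$.
\item If $\bot\notin\Mod(O)$, every $S\subseteq\MS(O)$ equals $\St(\Oc)$ for some settled ndao $\Oc$ for $O$.
\item In the situation of item 2, the settled ndaos for $O$ with $\St(\Oc)=S$ include a most precise one iff every $y\in\MS(O)\setminus S$ covers $\bot$, that is, has only $\bot$ strictly below it.
\end{enumerate}
\end{theorem}

If $\bot\in\Mod(O)$, then $\bot$ is stable for every ndao, and by item~1 it is the only total stable fixpoint of a settled one.

In summary, an ultimate operator exists relative to every obtainable set of HT-pairs. Item~3 shows that this fails if one prescribes only the total stable fixpoints.

\section{Semi-Equilibrium Semantics}\label{sec:seq}

Semi-equilibrium models are meant to exist always, and to coincide with the total stable fixpoints when there are any. \citet{HB23} select them among the $\leq_t$-minimal HT-pairs $(x,y)$ by minimising the \emph{difference} of $y$ and $x$, which is an element $z$ with $x\sqcap z=\bot$ and $x\sqcup z=x\sqcup y$. They prove both properties for finite lattices in which differences exist and are unique. This excludes even the three-element chain. For other finite lattices they give a weaker selection, which may retain non-total pairs when total stable fixpoints exist.

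We drop the requirement $x\sqcap z=\bot$, and minimise what has to be assumed in order to reach $y$ from $x$.

\begin{definition}\label{def:seq}
Let $\Oc$ be an ndao over a bounded lattice. An element $z$ \emph{closes} a pair $(x,y)$ if $y\leq x\sqcup z$. Let $Z(\Oc)$ be the set of elements that close some pair in $\min_{\leq_t}\HT(\Oc)$. The set $\SEQ(\Oc)$ of \emph{semi-equilibrium models} consists of the pairs in $\min_{\leq_t}\HT(\Oc)$ that are closed by a minimal element of $Z(\Oc)$.
\end{definition}

When a pair has a least closing element, it is the pseudo-difference of Brouwerian algebras \citep{MT46}. We do not assume that there is one. The definition is conservative:

\begin{proposition}\label{prop:conservative}
Over a Boolean lattice, and in particular over a finite lattice with unique differences, $\SEQ(\Oc)$ consists of the pairs in $\min_{\leq_t}\HT(\Oc)$ whose difference is minimal among the differences of these pairs.
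\end{proposition}

\begin{example}
Order $\{0,1,2\}^2$ componentwise and write its elements as strings. Let $O(20)=\{10\}$, $O(11)=\{01\}$, and $O(z)=\{22\}$ otherwise. The minimal HT-pairs of $\OU$ are $(10,20)$ and $(01,11)$. The first has no difference. Their least closing elements are $20$ and $10$, so $\SEQ(\OU)=\{(01,11)\}$.
\end{example}

We can now say exactly which lattices guarantee existence.

\begin{theorem}\label{thm:seq}
For a bounded lattice $\Lc$ the following are equivalent:
\begin{enumerate}
\item $\Lc$ is well-founded;
\item $\SEQ(\Oc)\neq\emptyset$ for every ndao $\Oc$ over $\Lc$;
\item $\min_{\leq_t}\HT(\Oc)\neq\emptyset$ for every deterministic ndao $\Oc$ over $\Lc$.
\end{enumerate}
Moreover, if $\Oc$ is a settled ndao over any bounded lattice and $\St(\Oc)\neq\emptyset$, then $\SEQ(\Oc)=\{(y,y)\mid y\in\St(\Oc)\}$.
\end{theorem}

By Proposition~\ref{prop:settled}, both desired properties hold for all ndaos over a bounded well-founded lattice. This covers every finite lattice, distributive or not, and infinite lattices such as $(\mathbb N\cup\{\infty\})^n$. By item~3, no other way of selecting among minimal HT-pairs can guarantee existence on a larger class of bounded lattices. Finally, $\SEQ(\Oc)$ depends only on $\HT(\Oc)$, so passing from $\Oc$ to $\Oc^{\HT(\Oc)}$ preserves it.

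\section{Application to Disjunctive Programs with Aggregates}\label{sec:agg}

We first use Theorem~\ref{thm:main} to bring the FLP semantics into non-deterministic AFT. We then determine the cost of reasoning with relative ultimate operators.

\subsection{An Approximation Operator for the FLP Semantics}

Let $\Pc^y$ consist of the rules of $\Pc$ whose body is true in $y$. Then $y$ is an \emph{FLP answer set} if it is a minimal model of $\Pc^y$ \citep{FLP04}. \citet{VBD22} observed that this semantics does not fit their deterministic AFT framework. Indeed, no deterministic approximation of $\IC_\Pc$ captures it in general.

\begin{example}
Let $\Pc$ consist of $p\leftarrow\#\mathtt{Sum}[1:q;\,-1:p]\geq0$ and $q\leftarrow\#\mathtt{Sum}[1:p;\,-1:q]\geq0$. Its only model is $y=\{p,q\}$, and $\Pc^y=\Pc$, so $y$ is an FLP answer set. We have $\IC_\Pc(\{p\})=\{\{q\}\}$ and $\IC_\Pc(\{q\})=\{\{p\}\}$. The lower bound of a deterministic ndao at $(\emptyset,y)$ must therefore be $\emptyset$, and $y$ is not stable for it.
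\end{example}

\begin{definition}
Let $\FLP(\Pc)$ be the set of pairs $(x,y)$ such that $y$ is a model of $\Pc$, and $x$ is a model of $\Pc^z$ for some model $z$ of $\Pc$ with $x\subseteq z\subseteq y$. We write $\ICc^{\FLP}_\Pc$ for $\ICc^{\FLP(\Pc)}_\Pc$.
\end{definition}

\begin{proposition}\label{prop:flp}
For every program $\Pc$, the set $\FLP(\Pc)$ is admissible for $\IC_\Pc$, and the total stable fixpoints of $\ICc^{\FLP}_\Pc$ are the FLP answer sets of $\Pc$. If $\Pc$ is aggregate-free, then $\FLP(\Pc)=\HT(\Pc)$.
\end{proposition}

By Theorem~\ref{thm:seq}, $\SEQ(\ICc^{\FLP}_\Pc)$ is never empty, and it consists of the FLP answer sets whenever one exists. By Proposition~\ref{prop:conservative}, it is the usual semi-equilibrium semantics on aggregate-free programs.

\subsection{Computational Complexity}

Given a program $\Pc$ with an associated ndao $\Oc$, and an atom $a$, we consider three problems.
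\begin{itemize}
\item \emph{Stable existence}: is $\St(\Oc)\neq\emptyset$?
\item \emph{Cautious semi-equilibrium reasoning}: is $a\in x$ for all $(x,y)\in\SEQ(\Oc)$?
\item \emph{Cautious Kripke-Kleene reasoning}: is $a\in z$ for all $z\in\KK(\Oc)$?
\end{itemize}
An \emph{admissible family} assigns to each program $\Pc$ a set $H_\Pc$ that is admissible for $\IC_\Pc$. Its \emph{membership problem} asks, given $\Pc$, $x$ and $y$, whether $(x,y)\in H_\Pc$.

\begin{theorem}\label{thm:exp}
For every admissible family, cautious Kripke-Kleene reasoning with $\ICc^{H_\Pc}_\Pc$ is EXPTIME-hard, already for normal programs. It is EXPTIME-complete if the membership problem is in EXPTIME.
\end{theorem}

By comparison, the deterministic ultimate Kripke-Kleene fixpoint of a normal program can be computed in polynomial time with an NP oracle \citep{DMT04}. The jump occurs because an interpretation stays in the state only if it has both a lower and an upper witness in the state. The two witnesses can differ, and we use them to simulate the two branches of a universal step of an alternating machine.

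The other two problems stay in the polynomial hierarchy.

\begin{proposition}\label{prop:ph}
Consider an admissible family whose membership problem is in NP, and for which $H_\Pc\subseteq\HT(\Pc)$ whenever $\Pc$ is aggregate-free. For $\ICc^{H_\Pc}_\Pc$, stable existence is $\Sigma^p_2$-complete and cautious semi-equilibrium reasoning is $\Pi^p_3$-complete. For the family $H_\Pc=\HT(\ICc^{\mathcal U}_\Pc)$, hardness holds already for normal programs.
\end{proposition}

\begin{corollary}\label{cor:complexity}
For each of $\ICc^{\mathcal U}_\Pc$, $\ICc^{\FLP}_\Pc$ and $\ICc^{\DMT}_\Pc$, stable existence is $\Sigma^p_2$-complete and cautious semi-equilibrium reasoning is $\Pi^p_3$-complete. For $\ICc^{\mathcal U}_\Pc$ and $\ICc^{\FLP}_\Pc$, cautious Kripke-Kleene reasoning is EXPTIME-complete. For $\ICc^{\mathcal U}_\Pc$, all three results also hold for normal programs.
\end{corollary}

The first two bounds match those for the standard semantics of aggregate-free disjunctive programs \citep{EG95,AEFLM16}. On disjunctive programs, then, neither aggregates nor ultimate precision raise the complexity of these two problems. Under the ultimate operator, however, giving up disjunction does not lower it.

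\section{Conclusion and Related Work}

We have generalised the ultimate operator of \citet{HB23} to one optimal operator for each obtainable set of HT-pairs, identified the bounded lattices on which semi-equilibrium models always exist, and applied both results to programs with aggregates.

The algebraic treatment of HT-pairs goes back to \citet{T06}. Non-deterministic approximations of disjunctive programs with complex bodies were studied by \citet{AEF13}, and \citet{H24} compares $\OU$ with other operators for choice programs. These works examine particular approximations, whereas Theorem~\ref{thm:main} describes all approximations of an operator. \citet{KYH25} change the notion of stable revision and \citet{VBD25} change the approximation space. We keep both fixed.

Our results do not cover three-valued stable fixpoints or the well-founded state. These also depend on the upper bounds of an ndao, and we do not claim that passing to $\Oc^{\HT(\Oc)}$ preserves them. Finding a form of relative optimality suited to those semantics is a natural next step.

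\appendix
\section{Proofs of the Results}\label{app}

\subsection{Proofs for Section~\ref{sec:ult}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Item 1.} Let $\Oc$ be an ndao for $O$. The set $\HT(\Oc)$ satisfies (A1) by definition. Under the premises of (A2), monotonicity gives $\Oc_l(x,y')\ps\Oc_l(x,y)\ps x$. Under those of (A3), we have $y\in\Mod(O)$ and $\Oc_l(x,y)\ps\Oc_l(y,y)=O(y)\ps x$. So $\HT(\Oc)$ is admissible.

Conversely, let $H$ be admissible. The values of $\Oc^H$ are non-empty. It is exact, because $x\leq a<b\leq x$ is impossible. Both $\Oc^H_l(x,y)$ and $\Oc^H_u(x,y)$ can only lose elements when the interval from $x$ to $y$ shrinks. Since $Y\subseteq X$ implies $X\ps Y$ and $Y\ph X$, the operator $\Oc^H$ is monotonic. The same argument shows that $\OU$ is an ndao.

Let $(x,y)\in H$, so that $x\leq y$ and $y\in\Mod(O)$. If $x<y$, then $x\in\Oc^H_l(x,y)$. If $x=y$, then $\Oc^H_l(x,y)=O(y)\ps x$. Hence $H\subseteq\HT(\Oc^H)$.

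Now let $(x,y)\in\HT(\Oc^H)$, and choose $w\in\Oc^H_l(x,y)$ with $w\leq x$. If $w\in O(z)$ for some $z$ with $x\leq z\leq y$, then $(x,z)\in H$ by (A3). Otherwise $(w,b)\in H$ for some $b$ with $x\leq w<b\leq y$, so $w=x$ and $(x,b)\in H$. In both cases (A2) gives $(x,y)\in H$.

\emph{Item 2.} If $\Oc\preceq\Oc^H$, then $H=\HT(\Oc^H)\subseteq\HT(\Oc)$ by \eqref{eq:prec}. Conversely, let $H\subseteq\HT(\Oc)$ and $x\leq y$. For $x\leq z\leq y$, monotonicity and exactness give $\Oc_l(x,y)\ps O(z)$ and $O(z)\ph\Oc_u(x,y)$. For $(a,b)\in H$ with $x\leq a<b\leq y$, we have $\Oc_l(x,y)\ps\Oc_l(a,b)\ps a$. This accounts for all elements of $\Oc^H_l(x,y)$ and $\Oc^H_u(x,y)$, so $\Oc\preceq\Oc^H$.

\emph{Item 3.} The set $H_0$ is admissible by item~1. If $(x,y)\in H_0$, then $y\in\Mod(O)$ and $O(z)\ps x$ for some $z$ with $x\leq z\leq y$. Every admissible set contains $(x,z)$ by (A3), and so contains $(x,y)$ by (A2). Item~2 gives $\OU\preceq\Oc^{H_0}$. The reverse holds because $\OU_l(x,y)\subseteq\Oc^{H_0}_l(x,y)$ and the upper bounds agree.
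\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:settled}]
\emph{Item 1.} If $w\in\Oc^H_l(x,y)$ and $w\leq x$, then $w\in\Oc^H_l(w,y)$, since enlarging the interval only adds lower bounds. The same holds for $\OU$.

Let $\Lc$ be well-founded, $x\leq y$ and $\Oc_l(x,y)\ps x$. Choose a minimal $x'\leq x$ with $\Oc_l(x',y)\ps x'$, and choose $w\in\Oc_l(x',y)$ with $w\leq x'$. Then $\Oc_l(w,y)\ps\Oc_l(x',y)\ps w$. By minimality $w=x'$, so $x'\in\Oc_l(x',y)$.

\emph{Item 2.} Let $y\in\St(\Oc)$. Then $(y,y)\in\HT(\Oc)$. Suppose that $(a,b)\in\HT(\Oc)$ and $(a,b)<_t(y,y)$. Since $a\leq b\leq y$, we have $a<y$ and $\Oc_l(a,y)\ps\Oc_l(a,b)\ps a$. As $\Oc$ is settled, some $x\leq a<y$ satisfies $x\in\Oc_l(x,y)$, a contradiction.

Conversely, let $(y,y)$ be minimal in $\HT(\Oc)$. Any $x\leq y$ with $x\in\Oc_l(x,y)$ yields $(x,y)\in\HT(\Oc)$, and so equals $y$. Such an $x$ exists because $\Oc$ is settled. Hence $y\in O(y)$ and $y\in\St(\Oc)$.
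\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{Item 1.} By definition, $y\in\St(\OU)$ iff $y\in O(y)$ and there are no $x\leq z\leq y$ with $x<y$ and $x\in O(z)$. Such $x,z$ exist with $z=y$ iff $O(y)$ has an element strictly below $y$. They exist with $z<y$ iff $\Mod(O)$ has an element strictly below $y$. So $\St(\OU)=\MS(O)$.

If $\Oc$ is settled and $y\in\St(\Oc)$, then $(y,y)$ is minimal in $\HT(\Oc)$. It lies in $H_0$, and $H_0\subseteq\HT(\Oc)$. So it is minimal in $H_0$, and $y\in\St(\OU)$ by Proposition~\ref{prop:settled}.

\emph{Item 2.} Put $R=\MS(O)\setminus S$. Since $\bot\notin R$, there is a function $f$ on $R$ with $f(y)<y$ for all $y$. For any such $f$, the set
\[
H_f=H_0\cup\{(f(y),y')\mid y\in R,\ y\leq y',\ y'\in\Mod(O)\}
\]
is admissible. Let $y\in\MS(O)$. Then $y$ is minimal in $\Mod(O)$, and $(y,y)$ is minimal in $H_0$ by item~1. Therefore
\begin{equation}\label{eq:below}
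\{(a,b)\in H_f\mid (a,b)<_t(y,y)\}=
\begin{cases}\emptyset&\text{if }y\in S,\\ \{(f(y),y)\}&\text{if }y\in R.\end{cases}
\end{equation}
By item~1 and Proposition~\ref{prop:settled}, $\St(\Oc^{H_f})=S$.

\emph{Item 3.} Suppose that every $y\in R$ covers $\bot$, so that $f$ is constantly $\bot$. Let $\Oc$ be settled with $\St(\Oc)=S$, and let $y\in R$. Then $(y,y)$ is a non-minimal member of $\HT(\Oc)$. Since $y$ is minimal in $\Mod(O)$, the only possible smaller member is $(\bot,y)$. By (A2), $H_f\subseteq\HT(\Oc)$, and Theorem~\ref{thm:main} gives $\Oc\preceq\Oc^{H_f}$.

Suppose instead that some $y\in R$ does not cover $\bot$. Choose $f$ and $f'$ as in item~2 with $f(y)\neq f'(y)$. A most precise settled $\Oc$ with $\St(\Oc)=S$ would satisfy $\HT(\Oc)\subseteq H_f\cap H_{f'}$ by \eqref{eq:prec}. By \eqref{eq:below}, $(y,y)$ would be minimal in $\HT(\Oc)$. Then $y\in\St(\Oc)=S$, a contradiction.
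\end{proof}

\subsection{Proofs for Section~\ref{sec:seq}}

\begin{proof}[Proof of Proposition~\ref{prop:conservative}]
The differences of $\top$ and $x$ are the complements of $x$. So a finite lattice with unique differences is uniquely complemented. It is then Boolean, since every complete atomic uniquely complemented lattice is Boolean \citep{BW39}.

In a Boolean lattice, the difference of $y$ and $x$ is $y\sqcap\neg x$, and $z$ closes $(x,y)$ iff $y\sqcap\neg x\leq z$. Thus $Z(\Oc)$ is the upward closure of the set of differences of minimal HT-pairs, and its minimal elements are the minimal differences. A minimal HT-pair is closed by such an element iff its own difference equals that element.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Assume item~1. The set $\HT(\Oc)$ contains $(\top,\top)$, and $\leq_t$ is well-founded, so a minimal HT-pair exists. Then $\top\in Z(\Oc)$, so $Z(\Oc)$ has a minimal element. This element closes some minimal HT-pair, which gives item~2. Item~2 clearly implies item~3.

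Suppose that item~1 fails, and let $d_0>d_1>\cdots$. Define $O(d_n)=\{d_n\}$ for all $n$, and $O(z)=\{\top\}$ for all other $z$. Let $\Oc$ agree with $O$ on total pairs, and put $\Oc_l(x,y)=\{\bot\}$ and $\Oc_u(x,y)=\{\top\}$ for $x<y$. This is a deterministic ndao, and $\Mod(O)=\{\top,d_0,d_1,\ldots\}$. If $(x,y)\in\HT(\Oc)$, then $y\geq d_n$ for some $n$. Since $\bot<d_{n+1}$, the pair $(\bot,d_{n+1})$ is an HT-pair, and it lies strictly below $(x,y)$. So item~3 fails.

For the last claim, note that $\bot$ closes a consistent pair iff the pair is total. By Proposition~\ref{prop:settled}, the total minimal HT-pairs are the $(y,y)$ with $y\in\St(\Oc)$. If there is one, then $\bot$ is the only minimal element of $Z(\Oc)$, and the claim follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:agg}}

\begin{proof}[Proof of Proposition~\ref{prop:flp}]
Conditions (A1) and (A2) hold by definition. For (A3), let $x\subseteq y$ and $\IC_\Pc(y)\ps x$. By \eqref{eq:hit}, $x$ meets every head of $\Pc^y$. So $y$ is a model of $\Pc$ and $x$ is a model of $\Pc^y$, and we may take $z=y$.

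Let $y$ be an FLP answer set. Then $y$ is a model of $\Pc$, so $(y,y)\in\FLP(\Pc)$. Let $(a,b)\leq_t(y,y)$ belong to $\FLP(\Pc)$, with witness $z$. As $z\subseteq y$ is a model of $\Pc$, it is a model of $\Pc^y$, so $z=b=y$. Then $a$ is a model of $\Pc^y$, so $a=y$. Thus $(y,y)$ is minimal.

Conversely, let $(y,y)$ be minimal in $\FLP(\Pc)$. Then $y$ is a model of $\Pc$ and hence of $\Pc^y$. Every model $x\subseteq y$ of $\Pc^y$ yields $(x,y)\in\FLP(\Pc)$, and so equals $y$. The claim on stable fixpoints now follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:settled}.

Finally, for $x\subseteq z$, a conjunction of literals is true in both $x$ and $z$ iff its positive atoms lie in $x$ and its negated atoms lie outside $z$. So if $\Pc$ is aggregate-free and $z$ is a model of $\Pc$, then $x$ is a model of $\Pc^z$ iff $(x,z)\in\HT(\Pc)$. Since $\HT(\Pc)$ satisfies (A2), $\FLP(\Pc)=\HT(\Pc)$.
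\end{proof}

For Theorem~\ref{thm:exp} we use a reformulation of alternating computation. Let $\varphi(\mathbf u,\mathbf v,\mathbf w,\mathbf g)$ be a CNF formula over four disjoint tuples of variables, the first three of length $n$. Call $W\subseteq\{0,1\}^n$ \emph{sustained} if for each $a\in W$ there are $b,c\in W$ and an assignment $d$ to $\mathbf g$ such that $\varphi(a,b,c,d)$ is true.

\begin{lemma}\label{lem:sustained}
Deciding whether $\varphi$ has a non-empty sustained set is EXPTIME-hard.
\end{lemma}

\begin{proof}
Every language in EXPTIME is accepted by an alternating machine in polynomial space \citep{CKS81}. We may assume that each non-halting configuration has a first and a second successor, and that all computations on the given input halt in fewer than $2^k$ steps, with $k$ polynomial. A \emph{position} is a configuration within the space bound together with a clock value below $2^k$, coded in $n$ bits. Passing to a successor increments the clock. Let $a_0$ be the initial configuration with clock $0$.

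Let $R(a,b,c)$ hold iff $a,b,c$ are positions and one of the following is true: $a$ is halting and accepting, and $b=c=a_0$; $a$ is existential, and $b=c$ is a successor of $a$; or $a$ is universal, and $b,c$ are its first and second successors. A circuit for $R$ can be built in polynomial time. Using variables $\mathbf g$ for its gates, we obtain a CNF $\varphi$ such that $R(a,b,c)$ holds iff $\varphi(a,b,c,d)$ is true for some $d$.

If the machine accepts, the positions of an accepting computation tree form a non-empty sustained set. Conversely, let $W\neq\emptyset$ be sustained. By downward induction on the clock, every member of $W$ is the root of an accepting computation tree with nodes in $W$. In particular, $W$ contains a halting accepting position. Hence $a_0\in W$, and the machine accepts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
If the membership problem is in EXPTIME, the operator $\ICc^{H_\Pc}_\Pc$ can be tabulated in exponential time. Iterating $\Gamma$ from the whole lattice then yields the state after at most $2^{|\Ac_\Pc|}$ rounds, each taking exponential time.

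For hardness, let $\varphi=C_1\wedge\dots\wedge C_m$ be as in Lemma~\ref{lem:sustained}. We write $\bar\ell$ for the complement of a literal $\ell$. For a literal $\ell$ over $\mathbf u$, let $\ell^v$ and $\ell^w$ be the literals with the same index and sign over $\mathbf v$ and $\mathbf w$. The normal program $\Pc$ has an atom $[\ell]$ for each literal over the four tuples, an atom $t_\alpha$ for each variable $\alpha$ in $\mathbf u$ or $\mathbf g$, an atom $h_\ell$ for each literal over $\mathbf u$, and atoms $k_0,\dots,k_m,s,e,p,q$. Its rules are:
\begin{enumerate}
\item[(R1)] $s\leftarrow s$, and $t_\alpha\leftarrow s$ and $[\ell]\leftarrow s$ for all atoms $t_\alpha$ and $[\ell]$;
\item[(R2)] $[\alpha]\leftarrow t_\alpha$ and $[\bar\alpha]\leftarrow\neg t_\alpha$, for $\alpha$ in $\mathbf u$ or $\mathbf g$;
\item[(R3)] $[\ell^v]\leftarrow[\ell]$, \ $[\ell^w]\leftarrow\neg h_\ell$ \ and \ $h_\ell\leftarrow s\wedge\neg[\ell]$, for $\ell$ over $\mathbf u$;
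\item[(R4)] $k_0\leftarrow s\wedge\neg e$, and $k_j\leftarrow s\wedge\neg[\bar\ell]$ for $1\leq j\leq m$ and $\ell\in C_j$;
\item[(R5)] $e\leftarrow e$, \ $e\leftarrow\neg k_j$ for $0\leq j\leq m$, and $e\leftarrow\bigwedge_{\ell\in C_j}[\bar\ell]$ for $1\leq j\leq m$;
\item[(R6)] $p\leftarrow\neg p$ and $q\leftarrow p$.
\end{enumerate}
Let $H$ be any admissible set, $K=\KK(\ICc^H_\Pc)$ and $T=T_\Pc$. We show that some member of $K$ omits $e$ iff $\varphi$ has a non-empty sustained set. This suffices, since EXPTIME is closed under complement.

\smallskip
\emph{Step 1: eliminating $H$.} We claim:
\begin{equation}\label{eq:witness}
\text{for each }z\in K\text{ there are }z_1,z_2\in K\text{ with }T(z_1)\subseteq z\subseteq T(z_2).
\end{equation}
Since $K$ is convex, every upper bound at a pair from $K$ has the form $T(z_2)$ with $z_2\in K$. As $K=\Gamma(K)$, this gives the second inclusion. By (R6), no value of $T$ contains both $p$ and $q$, whereas every model does. So $K$ contains no model. By (A1) and convexity, $H$ then contributes no lower bound at a pair from $K$. This gives the first inclusion.

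Conversely, any set $D$ that satisfies \eqref{eq:witness} in place of $K$ is included in $K$. Indeed, the total pairs $(z_1,z_1)$ and $(z_2,z_2)$ show that $D\subseteq\Gamma(D)$.

\smallskip
\emph{Step 2: from the state to a sustained set.} By \eqref{eq:witness} and (R2), every $z\in K$ contains $[\alpha]$ or $[\bar\alpha]$ for each $\alpha$ in $\mathbf u$ or $\mathbf g$. Say that $z$ \emph{carries} $a\in\{0,1\}^n$ if $[\ell]\in z$ for every literal $\ell$ over $\mathbf u$ that is true under $\mathbf u=a$. Every $z\in K$ carries at least one string. Call $z$ \emph{clean} if $e\notin z$ and every clause $C_j$ has a literal $\ell$ with $[\bar\ell]\notin z$.

Let $z\in K$ omit $e$. Applying \eqref{eq:witness} twice, choose $z',z''\in K$ with $T(z')\subseteq z$ and $z'\subseteq T(z'')$. Since $e\notin T(z')$, the rules (R5) show that $z'$ is clean and contains $k_0,\dots,k_m$. These atoms therefore lie in $T(z'')$. Only (R4) derives them, so $z''$ is clean too. Moreover, for every literal $\ell$ over $\mathbf u$,
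\begin{equation}\label{eq:copy}
[\ell]\in z'\text{ implies }[\ell^v]\in z,\qquad [\ell]\in z''\text{ implies }[\ell^w]\in z.
\end{equation}
The first implication is immediate from (R3). For the second, $[\ell]\in z''$ gives $h_\ell\notin T(z'')$, hence $h_\ell\notin z'$, hence $[\ell^w]\in T(z')$.

Let $W$ be the set of strings carried by clean members of $K$. If some member of $K$ omits $e$, the previous paragraph shows that $W\neq\emptyset$. Let $a\in W$ be carried by a clean $z\in K$. Choose $z'$ and $z''$ as above, carrying $b$ and $c$ respectively. Then $b,c\in W$. By \eqref{eq:copy} and the first sentence of this step, there is a $d$ such that $z$ contains $[\ell]$ for every literal $\ell$ true under $(a,b,c,d)$. If this assignment falsified a clause $C_j$, then $z$ would contain $[\bar\ell]$ for all $\ell\in C_j$, although $z$ is clean. So $\varphi(a,b,c,d)$ is true, and $W$ is sustained.

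\smallskip
\emph{Step 3: from a sustained set to the state.} Let $W\neq\emptyset$ be sustained. Call an assignment $\sigma=(a,b,c,d)$ \emph{good} if it satisfies $\varphi$ and $a,b,c\in W$. Every member of $W$ is the first component of a good assignment. For a good $\sigma$, a string $a'\in W$, a set $E$ of atoms among $s$ and the $t_\alpha$, and $r\in\{p,q\}$, put
\[
z(\sigma,a',E,r)=\{[\ell]\mid\sigma\models\ell\}\cup\{h_\ell\mid\ell\text{ is false under }\mathbf u=a'\}\cup\{k_0,\dots,k_m\}\cup E\cup\{r\}.
\]
Let $D$ be the set of all these interpretations. It is non-empty and its members omit $e$. By Step~1, it suffices to show that $D$ satisfies \eqref{eq:witness}.

Let $z=z(\sigma,a',E,r)$ with $\sigma=(a,b,c,d)$, and let $r'$ be the member of $\{p,q\}$ other than $r$. Choose good assignments $\sigma_1$ and $\sigma_2$ with first components $b$ and $a'$, and put
\[
z_1=z(\sigma_1,c,\{t_\alpha\mid\sigma\models\alpha\},r'),\qquad z_2=z(\sigma_2,a',\{s\},r').
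\]
In $z_1$, no rule with $s$ in its body fires. No rule of (R5) fires either, because $z_1$ omits $e$ and contains all $k_j$, and $\sigma_1$ satisfies $\varphi$. The rules (R2) derive the atoms for the literals over $\mathbf u$ and $\mathbf g$ that are true under $\sigma$. The rules (R3) derive those for the literals true under $\mathbf v=b$ and $\mathbf w=c$, and (R6) derives $r$. Hence $T(z_1)=\{[\ell]\mid\sigma\models\ell\}\cup\{r\}\subseteq z$.

In $z_2$, the rules (R1) derive $s$, all $t_\alpha$ and all $[\ell]$. The rules (R3) derive $h_\ell$ for each $\ell$ false under $\mathbf u=a'$. The rules (R4) derive all $k_j$, because $e\notin z_2$ and $\sigma_2$ satisfies $\varphi$. Finally, (R6) derives $r$. Hence $z\subseteq T(z_2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ph}]
By Theorem~\ref{thm:main} and Propositions~\ref{prop:settled} and~\ref{prop:conservative}, the total stable fixpoints correspond to the total pairs in $\min_{\leq_t}H_\Pc$. The semi-equilibrium models are the pairs in $\min_{\leq_t}H_\Pc$ with a minimal difference $y\setminus x$. Two NP queries decide whether a pair lies in $\min_{\leq_t}H_\Pc$. So stable existence is in $\Sigma^p_2$, recognising a semi-equilibrium model is in $\Pi^p_2$, and cautious reasoning is in $\Pi^p_3$.

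For hardness, let $\Phi=\forall X\,\exists Y\,\forall Z\,\chi$ with $\chi$ in DNF. Deciding the truth of $\Phi$ is $\Pi^p_3$-complete, and it is $\Sigma^p_2$-complete when $X=\emptyset$. We use the saturation technique of \citet{EG95}. Let $\Qc$ consist of the facts $[\alpha]\vee[\bar\alpha]$ for all variables $\alpha$, the rules $[\ell]\leftarrow r$ for all literals $\ell$ over $Z$, and the rules $r\leftarrow\bigwedge_{\ell\in t}[\ell]$ for all terms $t$ of $\chi$.

For $\alpha\in X\cup Y$, a minimal model of $\Qc$ contains exactly one of $[\alpha]$ and $[\bar\alpha]$, since otherwise one of them could be removed. It thus encodes an assignment $\tau$ to $X\cup Y$. For each $\tau$, the only model that encodes $\tau$ and contains $r$ is the saturated one, which contains $[\ell]$ for all literals over $Z$. It includes a minimal model, which also encodes $\tau$. If $\forall Z\,\chi$ holds under $\tau$, every model encoding $\tau$ contains $r$, so the saturated model is minimal. Otherwise a falsifying assignment to $Z$ yields a smaller model. So every $\tau$ is encoded by a minimal model, and some minimal model encoding $\tau$ contains $r$ iff $\forall Z\,\chi$ holds under $\tau$.

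Let $B=\{r\}\cup\{[\ell]\mid\ell\text{ a literal over }X\}$, and let $G=\{g_a\mid a\in B\}$ be a set of fresh atoms. Put
\[
\Pc=\Qc\cup\{g_a\leftarrow\neg g_a;\ \ g_a\leftarrow a\mid a\in B\}.
\]
Obtain a normal program $\Pc'$ from $\Pc$ by replacing each fact $[\alpha]\vee[\bar\alpha]$ with $[\alpha]\leftarrow\neg[\bar\alpha]$, and adding $a\leftarrow a$ for every $a\in\Ac_\Qc$. The models of either program are the sets $M\cup G$ with $M\subseteq\Ac_\Qc$ a model of $\Qc$. Define
\[
\pi(M)=(M\cup\{g_a\mid a\in M\cap B\},\ M\cup G).
\]
Let $H$ be either $H_\Pc$ or $\HT(\ICc^{\mathcal U}_{\Pc'})$. We claim that $\min_{\leq_t}H$ consists of the pairs $\pi(M)$ with $M$ a minimal model of $\Qc$.

In either program, the first component of $\pi(M)$ meets the head of each rule whose body is true in $M\cup G$. So $\pi(M)\in H$ by \eqref{eq:hit} and (A3). These pairs are pairwise incomparable, so it remains to show that each $(x,y)\in H$ lies above one of them. Since $y$ is a model, $G\subseteq y$. Moreover, $x\cap\Ac_\Qc$ is a model of $\Qc$, and $g_a\in x$ for all $a\in x\cap B$:
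\begin{itemize}
\item If $H=H_\Pc$, then $(x,y)\in\HT(\Pc)$, so $x$ satisfies all negation-free rules of $\Pc$.
\item If $H=\HT(\ICc^{\mathcal U}_{\Pc'})$, then $T_{\Pc'}(z)\subseteq x\subseteq z$ for some $z$. This $z$ is a model, and the rules $a\leftarrow a$ give $x\cap\Ac_\Qc=z\cap\Ac_\Qc$. For $a\in x\cap B$ we get $g_a\in T_{\Pc'}(z)\subseteq x$.
\end{itemize}
Any minimal model $M\subseteq x\cap\Ac_\Qc$ of $\Qc$ now satisfies $\pi(M)\leq_t(x,y)$. This proves the claim.

The difference of $\pi(M)$ is $\{g_a\mid a\in B\setminus M\}$. So $\pi(M)$ is a semi-equilibrium model iff $M\cap B$ is maximal among the sets $M'\cap B$ with $M'$ a minimal model of $\Qc$. Different assignments to $X$ give incomparable such sets, and every assignment occurs. Hence $r$ is true in all semi-equilibrium models iff each assignment to $X$ occurs in a minimal model that contains $r$, that is, iff $\Phi$ is true. If $X=\emptyset$, then $B=\{r\}$, and some $\pi(M)$ is total iff $\Phi$ is true.
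\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
The HT-pairs of each of the three operators form an admissible family by Theorem~\ref{thm:main}. Each membership problem is in NP. After checking that $x\subseteq y$ and that $y$ is a model, we proceed as follows, using \eqref{eq:hit}.
\begin{itemize}
\item For $\ICc^{\mathcal U}_\Pc$, guess $z$ between $x$ and $y$ such that $x$ meets every member of $\HD_\Pc(z)$.
\item For $\ICc^{\FLP}_\Pc$, guess the witness $z$ in the definition of $\FLP(\Pc)$.
\item For $\ICc^{\DMT}_\Pc$, guess for each head $\Delta$ disjoint from $x$ some $z$ between $x$ and $y$ with $\Delta\notin\HD_\Pc(z)$.
\end{itemize}

Let $\Pc$ be aggregate-free. A body whose positive atoms lie in $x$ and whose negated atoms lie outside $y$ is true in every $z$ between $x$ and $y$. Hence the HT-pairs of $\ICc^{\mathcal U}_\Pc$ and $\ICc^{\DMT}_\Pc$ lie in $\HT(\Pc)$. For $\ICc^{\FLP}_\Pc$ this follows from Proposition~\ref{prop:flp}.

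Over a finite lattice, total stable fixpoints and semi-equilibrium models depend only on the HT-pairs. So Proposition~\ref{prop:ph} applies to all three operators. Theorem~\ref{thm:exp} applies directly to $\ICc^{\FLP}_\Pc$. It also applies to $\ICc^{\mathcal U}_\Pc$, which has the same Kripke-Kleene state as $\ICc^{H_0}_\Pc$ by Theorem~\ref{thm:main}(3) and \eqref{eq:prec}.
\end{proof}

\end{document}
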